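# The Learning Coefficient of Three-Way Tensor Decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bayesian free energy and generalization error of a singular statistical model are governed by its *learning coefficient*. For the *canonical polyadic* (CP) decomposition, which writes a tensor as a sum of $H$ rank-one tensors, only an upper bound on this coefficient has been known. We determine it at the zero tensor, the most singular signal, for every three-way format and every $H$. It equals the coefficient of a reduced-rank regression, except for $n\times n\times n$ tensors with $H=n^2+n-3$ or $H=n^2+n-5$, where it drops by $1/4$ and $1/8$, respectively. Furthermore, we determine the coefficient of every signal once $H$ passes a sharp threshold, and of every signal with linearly independent factors outside an explicit set of ranks.

## 1 Introduction

The rank of a tensor model is rarely known in advance, so it is often chosen too large. In this paper, we study the statistical price of the superfluous components in the CP model (Kolda and Bader, 2009),
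$$F_H(\theta)=\sum_{h=1}^H \mathbf a_h\otimes\mathbf b_h\otimes\mathbf c_h\in\mathbb R^{n_1\times n_2\times n_3},\qquad \theta=(\mathbf a_h,\mathbf b_h,\mathbf c_h)_{h\le H}.$$
Suppose that we observe $N$ copies of a signal $T^*$ in the image of $F_H$, each with independent standard Gaussian noise. The Bayesian predictive distribution then has expected generalization error $\lambda/N+o(1/N)$, and the complexity penalty in the log marginal likelihood is $\lambda\log N+O_p(\log\log N)$ (Watanabe, 2009). The number $\lambda$ is the learning coefficient. It is also the main input to the singular Bayesian information criterion (Drton and Plummer, 2017).

In a regular model, $2\lambda$ is the number of parameters. In the CP model, superfluous components can vanish, merge, or cancel, and $\lambda$ depends on the singularities of $F_H^{-1}(T^*)$. An upper bound requires only one way for the components to cancel. A lower bound must control all of them.

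### 1.1 Contributions

Let $n_1\le n_2\le n_3$. We obtain the following results.

1. **Zero Signal:** We give a closed formula for $\lambda$ at $T^*=0$, for all formats and all $H$. For example, in format $2\times2\times2$, the values of $2\lambda$ for $H=1,\dots,5$ are $2,\,4,\,11/2,\,7,\,8$.

2. **Sharp Threshold:** We have $2\lambda=n_1n_2n_3$ for all signals if and only if $H\ge n_2n_3+n_1-1$.

3. **Low-Rank Signals:** If $T^*$ has $H_0$ components with linearly independent factors, then
$$2\lambda=H_0(n_1+n_2+n_3-2)+n_1(H-H_0)$$
for $H\le(n_2-H_0)(n_2-H_0-1)$. We also determine $\lambda$ for large $H$. For $n\times n\times n$ tensors, at most $2nH_0$ values of $H$ remain, and for these we prove two-sided bounds only.

### 1.2 Related Works

The closest work is that of Yoshida and Watanabe (2023). They bound the learning coefficient of the CP model from above, by comparing the superfluous components with a reduced-rank regression, and examine tightness numerically. To our knowledge, no matching lower bound was available. Reduced-rank regression was solved by Aoyagi and Watanabe (2005), and its coefficient was recently rederived by counting arcs (arXiv:2612.21638). For shallow nonlinear networks, Kurumadani (2026) proves general upper bounds.

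Our lower bounds rest on the jet-scheme formula of Mustață (2002). Glazer and Hendel (2019) show that sums of sufficiently many copies of a nondegenerate polynomial map have mild singularities. The duality between vanishing sums of rank-one tensors and the bias of a random tensor appears over $\mathbb F_2$ in Bhrushundi et al. (2020). Our version involves the geometric rank of Kopparty et al. (2020), taken over a truncated power series ring. Counting quadratic equations by projecting a variety from its own points is a classical idea of Castelnuovo. The weights in our upper bound come from instability theory (Ness, 1984), which Derksen (2022) applied to tensor ranks.

### 1.3 Outline

Section 2 fixes notation and Section 3 states the results. Section 4 proves the upper bound at the zero signal. Sections 5 and 6 prove the matching lower bound. Section 7 treats nonzero signals, and Section 8 lists what remains open.

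## 2 Preliminaries

Throughout, let $1\le n_1\le n_2\le n_3$ and
$$n:=n_1,\qquad P:=n_2n_3,\qquad \eta:=P+n-1-H.$$
The format is *cubical* if $n_1=n_3$. We write $x_+:=\max\{x,0\}$. For $x\in\mathbb Z$, let
$$\Phi(x):=\max_{u\in\mathbb Z_{\ge0}}u(x+1-u)=\sum_{v\ge1}(x+2-2v)_+.$$
The increments $\Phi(x)-\Phi(x-1)=\lceil x/2\rceil_+$ are nondecreasing.

**Definition 2.1 (Learning coefficient).** For $T^*$ in the image of $F_H$, let
$$2\lambda_H(T^*):=\sup\{s:\ \|F_H-T^*\|^{-s}\text{ is locally integrable}\}.$$

Equivalently, this is the supremum of all $s$ such that $\{\|F_H-T^*\|\le\epsilon\}$ has volume $O(\epsilon^s)$ in every bounded set. It is the learning coefficient for a smooth, compactly supported prior that is positive on a sufficiently large ball.

**Problem 2.2 (Setting).** Determine $\lambda_H(T^*)$.

### 2.1 Jets

For $m\ge1$, let $R:=\mathbb C[t]/(t^m)$, identified with $\mathbb C^m$. The *valuation* of an element is the largest $\tau\le m$ such that $t^\tau$ divides it.

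**Theorem 2.3 (Mustață, 2002; Saito, 2007).** *Let $G$ be a real polynomial map on $\mathbb R^d$. Then $\|G\|^{-s}$ is locally integrable whenever*
$$s<\inf_{m\ge1}\tfrac1m\operatorname{codim}\{\theta\in R^d:G(\theta)=0\}.$$

Indeed, the infimum is the complex log canonical threshold, and a log resolution defined over $\mathbb R$ shows that the real threshold is at least as large.

For a list $z$ of complex numbers and a countable field $\mathbb K\subseteq\mathbb C$, let $\operatorname{cd}(z\mid\mathbb K)$ be the length of $z$ minus the transcendence degree of $\mathbb K(z)$ over $\mathbb K$. The default field is $\mathbb Q$, and conditioning on a list means adjoining it. We use three standard facts.

- The function $\operatorname{cd}$ is nonnegative, does not decrease under further conditioning, and satisfies $\operatorname{cd}(z,z')=\operatorname{cd}(z)+\operatorname{cd}(z'\mid z)$.
- A variety $Z$ defined over $\mathbb K$ has codimension $\min_{z\in Z}\operatorname{cd}(z\mid\mathbb K)$.
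- If polynomials over $\mathbb K$ vanish at $z$, their Jacobian at $z$ has rank at most $\operatorname{cd}(z\mid\mathbb K)$.

### 2.2 Modules

For a finitely generated $R$-module $\mathcal M$, let $|\mathcal M|$ be its complex dimension and $\mathcal M[\tau]:=\{f\in\mathcal M:t^\tau f=0\}$. For a *layer* $\sigma\in\{1,\dots,m\}$, let $r_\sigma(\mathcal M)$ be the number of cyclic summands of dimension at least $\sigma$. Then
$$|\mathcal M[\tau]|=\sum_{\sigma\le\tau}r_\sigma(\mathcal M),\qquad r_\sigma(t^\tau\mathcal M)=r_{\sigma+\tau}(\mathcal M).$$
Passing to a submodule does not increase $r_\sigma$, and decreases it by at most one if the quotient is cyclic. The common kernel of a submodule $\mathcal K\subseteq\operatorname{Hom}(\mathcal M,R)$ has dimension $|\mathcal M|-|\mathcal K|$.

## 3 Main Results

Define
$$\Lambda(H):=\min_{u\in\{0,\dots,n\}}\{(n-u)P+u(H-n+u)\}-\chi(H),$$
where
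$$\chi(H):=\begin{cases}1/2&\text{if the format is cubical, } n\ge2,\text{ and } H=n^2+n-3,\\ 1/4&\text{if the format is cubical, } n\ge3,\text{ and } H=n^2+n-5,\\ 0&\text{otherwise.}\end{cases}$$
The minimum is twice the learning coefficient of rank-$H$ regression with $n\times P$ matrices and zero signal. It equals $nH$ for $H\le P-n+1$ and $nP-\Phi(\eta)$ for $H\ge P-n$. The two exceptions correspond to $\eta=2$ and $\eta=4$.

**Theorem 3.1 (Zero signal).** *For every format and every $H\ge1$, we have $2\lambda_H(0)=\Lambda(H)$.*

**Theorem 3.2 (Arbitrary signals).** *Every $T^*$ in the image of $F_H$ satisfies $2\lambda_H(T^*)\ge\Lambda(H)$. The identity $2\lambda_H(T^*)=nP$ holds for all $T^*$ if and only if $H\ge P+n-1$.*

**Theorem 3.3 (Low-rank signals).** *Let $T^*=\sum_{j=1}^{H_0}\mathbf a_j^*\otimes\mathbf b_j^*\otimes\mathbf c_j^*$ with $1\le H_0\le H$, where the factors in each mode are linearly independent. Then*
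$$\Lambda(H+H_0)\le2\lambda_H(T^*)\le\Lambda(H-H_0)+H_0(n_1+n_2+n_3-2).$$
*The second inequality is an equality if*

1. *$H\le(n_2-H_0)(n_2-H_0-1)$, or*
2. *$n_1<n_2$ and $H\le(n_2-1)(n_3-1)-n_1+1$.*

*The first inequality is an equality if $H\ge P-n+H_0$ and $\chi(H+H_0)=0$.*

## 4 The Upper Bound

Let $\theta$ and $T\in\mathbb R^{n_1\times n_2\times n_3}$ be standard Gaussian. The Gaussian Fourier transform gives
$$Z(\epsilon):=\mathbb E_\theta\, e^{-\|F_H(\theta)\|^2/2\epsilon^2}=\mathbb E_T\,\phi(T/\epsilon)^H,\qquad \phi(T):=\mathbb E_{\mathbf b,\mathbf c}\,e^{-\|T(\cdot,\mathbf b,\mathbf c)\|^2/2}>0.\tag{4.1}$$
Since $F_H$ is homogeneous, $Z(\epsilon)=O(\epsilon^s)$ for every $s<2\lambda_H(0)$.

In each mode $s\in\{1,2,3\}$, choose weights $1\ge\omega^s_1\ge\dots\ge\omega^s_{n_s}\ge0$. Let $|\omega|$ be the sum of all weights, and give the cell $(v,i,l)$ the weight $w_{vil}:=\omega^1_v+\omega^2_i+\omega^3_l$.

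**Lemma 4.1 (Weighted bound).** *Suppose that $T_0$ is supported on cells of weight one. Suppose also that, in each mode $s$, its slices are orthogonal, with squared norms satisfying $\mu^s_v>\mu^s_{v'}$ whenever $\omega^s_v>\omega^s_{v'}$. Then*
$$2\lambda_H(0)\le H|\omega|+Q,\qquad Q:=\sum_{v,i,l}(1-w_{vil})_+-\sum_s\sum_{v<v'}(\omega^s_v-\omega^s_{v'}).$$

*Proof.* Let $\mathfrak n$ consist of the triples $M=(M^1,M^2,M^3)$ of square matrices with $M^s_{v'v}=0$ unless $\omega^s_v>\omega^s_{v'}$. A triple acts on tensors as the sum of its actions on the three modes. Actions on different modes commute, so
$$\|MT_0\|^2-\|M^\top T_0\|^2=\sum_{s,v,v'}(M^s_{v'v})^2(\mu^s_v-\mu^s_{v'}).$$
Hence $M\mapsto MT_0$ is injective on $\mathfrak n$.

Choose a weight-graded complement $W$ of $\mathfrak nT_0$. The map $(M,S)\mapsto e^MS$ on $\mathfrak n\times W$ is a local diffeomorphism at $(0,T_0)$. Within a fixed small neighborhood, require the component of $S$ of each weight $w<1$ to have norm at most $\epsilon^{1-w}$. The entry $M^s_{v'v}$ lowers weights by $\omega^s_v-\omega^s_{v'}$, so the resulting tensors $T=e^MS$ fill a bounded set of volume $\Omega(\epsilon^Q)$.

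For such an $S$, consider the boxes $|b_i|\le\epsilon^{\omega^2_i}$ and $|c_l|\le\epsilon^{\omega^3_l}$. On these boxes, the $v$-th entry of $S(\cdot,\mathbf b,\mathbf c)$ is $O(\epsilon^{1-\omega^1_v})$. For fixed $\mathbf b$, the pigeonhole principle gives a fraction $\Omega(\epsilon^{\sum_v\omega^1_v})$ of the $\mathbf c$-box that maps into one cube of side $\epsilon$. Subtracting one of its points, we obtain a set of equal volume on which $\|S(\cdot,\mathbf b,\mathbf c)\|=O(\epsilon)$. Thus $\phi(T/\epsilon)=\Omega(\epsilon^{|\omega|})$, and (4.1) proves the claim. ∎

**Proposition 4.2.** *We have $2\lambda_H(0)\le\Lambda(H)$.*

*Proof.* Give weight one to $u$ indices of the first mode and weight zero to all other indices. Let $T_0$ consist of $u$ orthonormal slices. Lemma 4.1 gives the bound $(n-u)P+u(H-n+u)$.

In a cubical format with the same weights in all modes, the bound reads
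$$n^3-3\sum_v\omega_v(\eta+2-2v)+\sum_{v,i,l}(w_{vil}-1)_+.$$
For $\eta=2$, take $\omega=(\frac12,0,\dots)$ and let $T_0$ be the indicator of $v+i+l=4$. This gives $n^3-5/2$. For $\eta=4$ and $n\ge3$, take $\omega=(\frac12,\frac14,0,\dots)$ and the indicator of $v+i+l=5$. This gives $n^3-25/4$. Since $\Phi(2)=2$ and $\Phi(4)=6$, both values equal $\Lambda(H)$. ∎

## 5 Vanishing Forms

We fix $m$ and let $\kappa_H$ be the codimension of $\{F_H=0\}$ over $R$. A *point* is a pair $x=(\mathbf b,\mathbf c)\in R^{n_2}\times R^{n_3}$. For a list $\mathbf x$ of points, let $\mathcal V(\mathbf x)$ be the $R$-span of the matrices $\mathbf b_h\otimes\mathbf c_h$. A small span means that many bilinear forms vanish on the points. In this section, we turn such forms into lower bounds on $\operatorname{cd}(\mathbf x)$.

### 5.1 Exchangeable Points

**Lemma 5.1 (Reduction).** *The ratio $\kappa_H/H$ is nonincreasing in $H$, and*
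$$\kappa_H=\min_{\mathbf x=(x_1,\dots,x_H)}\ \operatorname{cd}(\mathbf x)+n|\mathcal V(\mathbf x)|.\tag{5.1}$$
*The minimum is attained by independent generic points of an irreducible variety $X$, defined over a countable algebraically closed field $\mathbb L$.*

*Proof.* Given $\mathbf x$, the solutions $(\mathbf a_h)_h$ form a linear space of codimension $n|\mathcal V(\mathbf x)|$. This proves (5.1).

The $n$-tuples $T$ of bilinear forms that vanish on $\mathbf x$ form a linear space of the same codimension. Thus $\kappa_H$ is the minimum of $\operatorname{cd}(T,\mathbf x)$ over all such pairs. Let $\rho(T)$ be the codimension of the common zero set of $T$. Then
$$\operatorname{cd}(T,\mathbf x)\ge\operatorname{cd}(T)+H\rho(T),$$
with equality for independent generic points of a largest component $X$ over $\mathbb L:=\overline{\mathbb Q(T)}$. Hence $\kappa_H=\min_T\{\operatorname{cd}(T)+H\rho(T)\}$, which gives the remaining claims. ∎

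Extend the minimizer to an infinite sequence $x_1,x_2,\dots$ of independent generic points of $X$. Every tail is Zariski dense in $X$. The sequence is *exchangeable*: a permutation of its terms induces a field automorphism over $\mathbb L$, and therefore preserves dimensions and valuations.

**Lemma 5.2 (Spanning).** *Let $v_1,v_2,\dots$ be exchangeable linear forms on $R^d$ with common kernel $\mathcal K$. Modulo $t^\tau$, any $d-r_\tau(\mathcal K)$ of them generate the others, and hence determine $\mathcal K[\tau]$. Any $H$ of them span a module of dimension at least $\sum_\sigma\min\{H,d-r_\sigma(\mathcal K)\}$.*

*Proof.* In a suitable basis, the span is $\bigoplus_it^{\epsilon_i}R$, and $\mathcal K\cong\bigoplus_iR/(t^{\epsilon_i})$. Modulo $t^\tau$, the span needs $d-r_\tau(\mathcal K)$ generators. By Nakayama's lemma, they can be chosen among the $v_h$.

A generator of largest order spans a direct summand. Choosing one and repeating in the quotient gives $H$ generators whose span has dimension at least the sum of the $H$ largest numbers $m-\epsilon_i$. This is the claimed bound. By exchangeability, both statements hold for every choice of indices. ∎

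### 5.2 Adapted Coordinates

Let $\mathcal B$ and $\mathcal C$ be the spans of all $\mathbf b_h$ and all $\mathbf c_h$, and let $\mathbb K\subseteq\mathbb L$ be their smallest common field of definition. In suitable bases,
$$\mathcal B=\bigoplus_it^{\beta_i}R\,\mathbf e_i,\qquad\mathcal C=\bigoplus_lt^{\gamma_l}R\,\mathbf e'_l,$$
where $\beta$ and $\gamma$ are nonincreasing with values in $\{0,\dots,m\}$. Define the *cost* of the $h$-th point as
$$A_h:=\operatorname{cd}(x_h\mid\mathbb K,x_{<h})-\sum_i\beta_i-\sum_l\gamma_l\ge0.$$
The $GL_{n_2}(R)$-orbit of $\mathcal B$ is defined over $\mathbb Q$ and has dimension $\sum_{i<i'}(\beta_i-\beta_{i'})$, and similarly for $\mathcal C$. The sum of these dimensions bounds the transcendence degree of $\mathbb K$. Therefore,
$$\operatorname{cd}(x_1,\dots,x_H)\ge\Theta+\sum_{h\le H}A_h,\qquad\Theta:=\sum_i\beta_i(H-n_2-1+2i)+\sum_l\gamma_l(H-n_3-1+2l).\tag{5.2}$$

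We adapt the bases to the points. Suppose that the last $j$ basis vectors are defined over $\mathbb K(x_1,\dots,x_j)$ and that their span contains $\mathbf b_1,\dots,\mathbf b_j$. By exchangeability,
$$\text{for every }h>j,\text{ the first }n_2-j\text{ coordinates of }\mathbf b_h\text{ have minimum valuation }\beta_{n_2-j}.\tag{5.3}$$
Write this part of $\mathbf b_{j+1}$ as $t^{\beta_{n_2-j}}\mathbf e$. After permuting basis vectors with equal $\beta_i$, we may take $\mathbf e$ as the new $\mathbf e_{n_2-j}$ without changing the description of $\mathcal B$. We do this for $j=0,1,\dots$ in both modes.

We view bilinear forms as matrices in the resulting bases. Let $\mathcal I$ be the module of forms that vanish on $X$. Let $\mathcal J\subseteq\mathcal I$ be the module of forms that vanish on $\mathcal B\times\mathcal C$, that is, whose entry $(i,l)$ is divisible by $t^{(m-\beta_i-\gamma_l)_+}$. Then
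$$r_\sigma(\mathcal J)=|D_\sigma|,\qquad D_\sigma:=\{(i,l):\beta_i+\gamma_l\ge\sigma\},$$
and $D_\sigma$ is a Young diagram.

Let $\mathcal I_j\subseteq\mathcal I$ and $\mathcal J_j\subseteq\mathcal J$ consist of the forms supported on the upper-left $(n_2-j)\times(n_3-j)$ rectangle, which has $P_j:=(n_2-j)(n_3-j)$ cells. Put
$$Y_j(\sigma):=r_\sigma(\mathcal I_j)-r_\sigma(\mathcal J_j),\qquad y_j(\sigma):=Y_j(\sigma)-Y_{j+1}(\sigma).$$

### 5.3 The Cost of a Point

For $f\in\mathcal I$, let $d_hf$ be the linear form $(\mathbf b,\mathbf c)\mapsto f(\mathbf b,\mathbf c_h)+f(\mathbf b_h,\mathbf c)$ on $\mathcal B\oplus\mathcal C$. The Jacobian bound of Section 2.1 gives
$$A_h\ge|d_h\mathcal K|\quad\text{for every submodule }\mathcal K\subseteq\mathcal I\text{ defined over }\mathbb K(x_{<h}).\tag{5.4}$$
We say that the index $h$ *pays* in layer $\sigma$ at step $j$ if $h>j+P_j-r_\sigma(\mathcal I_j)$.

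**Lemma 5.3 (Cost).** *Let $0\le j\le n_2-2$. Then $y_j\ge0$, and the kernel of $d_{j+1}$ on $\mathcal I_j$ is $\mathcal J_j+\mathcal I_{j+1}$. Moreover, $A_h$ is at least the sum of $y_j(\sigma)$ over the layers in which $h$ pays at step $j$.*

*Proof.* A form in $\mathcal I_j$ lies in the kernel if and only if the last row and the last column of its rectangle belong to $\mathcal J$. The kernel is thus the direct sum of $\mathcal I_{j+1}$ and the part of $\mathcal J_j$ on that row and column. Its $r_\sigma$ equals $r_\sigma(\mathcal I_j)-y_j(\sigma)$. Hence $y_j\ge0$ and
$$|d_{j+1}(\mathcal I_j[\tau])|=\sum_{\sigma\le\tau}y_j(\sigma).$$
By exchangeability, the same holds for every $d_h$ with $h>j$.

The layers in which $h$ pays form an interval $\{1,\dots,\tau\}$, possibly empty. If it is nonempty, apply Lemma 5.2 to the evaluations at $x_{j+1},x_{j+2},\dots$ of forms on the rectangle. It shows that $\mathcal I_j[\tau]$ is defined over $\mathbb K(x_{<h})$, so (5.4) applies. ∎

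**Lemma 5.4 (Last steps).** *We have $Y_j=0$ for $j\ge n_2-1$. If the format is cubical and $j=n-2$, then $Y_j(\sigma)\le1$, and equality implies $|D_\sigma|\le1$.*

*Proof.* Let $f(\mathbf b,\mathbf c)=b_1\ell(\mathbf c)$ be a form in $\mathcal I$ supported on the first row. By (5.3), $t^{\beta_1}\ell$ vanishes on all $\mathbf c_h$ with $h\ge n_2$, and hence on $\mathcal C$. Thus $f\in\mathcal J$, which proves the first claim.

Now let $j=n-2$. The $(2,2)$ entry of any $f\in\mathcal I_j$ belongs to $\mathcal J$, because $f(x_{j+1})=0$. By the first paragraph, $f$ is determined modulo $\mathcal J_j$ by its $(2,1)$ entry modulo $\mathcal J_j$. Hence $\mathcal I_j/\mathcal J_j$ is cyclic and $Y_j\le1$.

Suppose that $Y_j(\sigma)=1$ and $|D_\sigma|\ge2$. Then $r_\sigma(\mathcal I_j)\ge3$. By Lemma 5.2, the upper-left $2\times2$ block of $\mathbf b_{j+2}\otimes\mathbf c_{j+2}$ is, modulo $t^\sigma$, a multiple of that of $\mathbf b_{j+1}\otimes\mathbf c_{j+1}$. The latter is supported on $(2,2)$. By (5.3), we get $\beta_1+\gamma_2\ge\sigma$ and $\beta_2+\gamma_1\ge\sigma$, so $r_\sigma(\mathcal J_j)\ge3$ and $r_\sigma(\mathcal I_j)=4$. Then both blocks vanish modulo $t^\sigma$. This gives $\beta_2+\gamma_2\ge\sigma$ and $Y_j(\sigma)=0$, a contradiction. ∎

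## 6 The Lower Bound

**Theorem 6.1 (Jets).** *For all $m,H\ge1$, we have $\kappa_H\ge m\Lambda(H)$.*

By the monotonicity in Lemma 5.1, it suffices to treat large $H$. We call $H$ *admissible* if $\eta\le2n-2$, or if the format is $2\times2\times2$ or $3\times3\times3$ and $\eta=2n-1$. For $v\le n$, put $\delta_v:=(\eta+2-2v)_+$. In the single case $3\times3\times3$ with $\eta=5$, put $\delta:=(5,4,0)$ instead.

### 6.1 Accounting by Layers

**Lemma 6.2 (Layers).** *For admissible $H$,*
$$nPm-\kappa_H\le-\Theta+\sum_\sigma\Big(n|D_\sigma|+\sum_{v=1}^n(\delta_v-|D_\sigma|)_+\Big).$$

*Proof.* By (5.1), (5.2), and Lemma 5.2, we have $nPm-\kappa_H\le-\Theta+\Gamma$, where
$$\Gamma:=n\sum_\sigma\max\{P-H,r_\sigma(\mathcal I)\}-\sum_{h\le H}A_h.$$

*Assigning points to steps.* Assign to step $j\in\{0,\dots,n_2-2\}$ the indices
$$S_j:=\{H-(j+1)n+1,\dots,H-jn\}.$$
They are positive because $H\ge P-n$. In a given layer, let $u_j$ be the number of indices in $S_j$ that do not pay at step $j$. Then
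$$u_j=\min\{n,(\eta_j+1-r_\sigma(\mathcal I_j))_+\},\qquad\eta_j:=\eta-j(n_2+n_3-n-j-1).\tag{6.1}$$
Lemma 5.3 gives $\sum_hA_h\ge\sum_{\sigma,j}y_j(n-u_j)$, and Lemma 5.4 gives $r_\sigma(\mathcal I)=|D_\sigma|+\sum_jy_j$.

For $r=r_\sigma(\mathcal I)$ and any integer $r'$, checking the three cases of (6.1) shows that
$$n(P-H-r)_++u_0(r-r')=u_0(\eta+1-r'-u_0)\le\Phi(\eta-r').\tag{6.2}$$
Taking $r'=r-y_0=|D_\sigma|+Y_1$, we obtain
$$\Gamma\le\sum_\sigma\Big(n|D_\sigma|+\Phi(\eta-|D_\sigma|-Y_1)+\sum_{j\ge1}y_ju_j\Big).\tag{6.3}$$

*A sufficient inequality.* Let $r_j:=r_\sigma(\mathcal I_j)$, and let $o_j$ be the number of cells of $D_\sigma$ outside the $j$-th rectangle. Then $r_j+o_j=|D_\sigma|+Y_j$. Suppose that
$$2u_j+r_j+o_j\le\eta+2\qquad\text{whenever }j,\,y_j,\,u_j\ge1.\tag{6.4}$$
For these $j$, the number $u_j$ is at most $\Phi(\eta-|D_\sigma|-Y_j+1)-\Phi(\eta-|D_\sigma|-Y_j)$. Since the increments of $\Phi$ are nondecreasing, every $j\ge1$ satisfies
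$$y_ju_j\le\Phi(\eta-|D_\sigma|-Y_{j+1})-\Phi(\eta-|D_\sigma|-Y_j).$$
The last two terms of (6.3) then sum to at most $\Phi(\eta-|D_\sigma|)=\sum_v(\delta_v-|D_\sigma|)_+$, as required.

It remains to verify (6.4). Put $p:=n_2-j\ge2$. We have $r_\sigma(\mathcal J_j)\le r_j-1$ and $u_j+r_j\le\eta_j+1$. Since $D_\sigma$ is a Young diagram, $r_\sigma(\mathcal J_j)<p$ implies $o_j=0$. In particular, (6.4) holds if $\eta_j\le p$ and $2\eta_j\le\eta+1$.

*Case 1: noncubical formats.* Here $\eta-\eta_j\ge jp\ge n-1$, so $2\eta_j\le\eta$. Moreover,
$$\eta_j\le2n_2-2-jp=2-(j-2)(p-2)\le p.$$

*Case 2: cubical formats with $n\le2$ or $\eta\le2n-3$.* For $n\le2$, there is no step $j\ge1$. Otherwise, $\eta-\eta_j=j(p-1)\ge n-2$, so $2\eta_j\le\eta+1$. If $p\ge3$, then $\eta_j\le2p-3-j(p-3)\le p$. If $p=2$, then $o_j=0$ by Lemma 5.4. Either way, (6.4) holds.

*Case 3: cubical formats with $n\ge3$ and $\eta=2n-2$.* Now $\eta_1=\eta_{n-2}=n$, and $\eta_j\le n-1$ for $1<j<n-2$. We make two changes to the accounting so that $u_j\le n-1$ whenever $j,y_j\ge1$.

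First, we show that (6.3) remains valid if the largest index $h_0=(n-1)^2$ of $S_1$ is counted as paying in every layer. Let $\mathcal N_i$ be the kernel of $d_i$ on $\mathcal I$, and let $\mathcal N:=\mathcal N_1+\mathcal N_2+\mathcal N_3$. By Lemma 5.3, $\mathcal N_1=\mathcal J+\mathcal I_1$ and $r_\sigma(\mathcal N_1)=|D_\sigma|+Y_1$.

If $\mathcal I_1\ne0$, apply Lemma 5.2 in the last layer $\tau$ with $r_\tau(\mathcal I_1)\ge1$. It shows that $\mathcal I_1$ is defined over $\mathbb K(x_1,\dots,x_{h_0})$. By exchangeability, so is $\mathcal N$. Let $h\in S_0$ pay at step $0$ exactly in the layers up to $\tau$. Then (5.4) gives
$$A_h\ge|d_h\mathcal I|-\big|\mathcal I/(\mathcal I[\tau]+\mathcal N)\big|=\sum_\sigma y_0-\sum_{\sigma>\tau}\big(r_\sigma(\mathcal I)-r_\sigma(\mathcal N)\big).$$
We may therefore take $r'=r_\sigma(\mathcal N)$ in (6.2).

Call a pair $(\sigma,k)$ with $r_\sigma(\mathcal N_1)<k\le r_\sigma(\mathcal N)$ a *box*. Let $z_-$, $z_0$, and $z_+$ count the boxes with $k<2n-1$, $k=2n-1$, and $k>2n-1$. The new choice of $r'$ lowers the bound (6.3) by at least $z_-$. The index $h_0$ pays at step $0$ whenever $r_\sigma(\mathcal I)\ge2n$, so $A_{h_0}\ge z_+$.

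Let $\nu$ be the dimension of the ideal $\{f(\mathbf b_2,\mathbf c_1):f\in\mathcal N_3\}$. Evaluation at $(\mathbf b_2,0)$ annihilates $d_1\mathcal N_2$ and maps $d_1\mathcal N_3$ onto this ideal. Hence
$$z_-+z_0+z_+=|d_1\mathcal N|\ge|d_1\mathcal N_2|+\nu=\sum_\sigma y_1+\nu.$$
For $f\in\mathcal N_i$, the value $f(\mathbf b_q,\mathbf c_{q'})$ is zero unless $i,q,q'$ are distinct. If they are distinct, $t^\nu$ annihilates it by exchangeability. Thus $t^\nu\mathcal N\subseteq\mathcal J\subseteq\mathcal N_1$, so $r_{\sigma+\nu}(\mathcal N)\le r_\sigma(\mathcal N_1)$ and $z_0\le\nu$. Altogether, $A_{h_0}+z_-\ge\sum_\sigma y_1$. This justifies the first change.

Second, if $n\ge4$, we exchange $n+1\in S_{n-2}$ with $n+2\in S_{n-3}$. The index $n+2$ pays at step $n-2$ whenever $r_{n-2}\ge1$, so $u_{n-2}\le n-1$. The number $u_{n-3}$ changes only if $r_{n-3}=5$, and then it becomes one.

We now check (6.4). In the case just mentioned, $r_\sigma(\mathcal J_j)\le4$, so $D_\sigma$ fills at most one row or column of the $3\times3$ square. Thus $o_j\le n-3$, and the left side of (6.4) is at most $n+4\le2n$.

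In all other cases, $u_j+r_j\le\eta_j+1\le n+1$ and $u_j\le n-1$. This proves (6.4) if $o_j=0$. If $o_j>0$, then $p\ge3$ by Lemma 5.4, and $r_j\ge p+1$. Since $\eta_j=2p-2-j(p-3)\le p+1$, we must have $u_j=1$, $r_j=p+1$, and $r_\sigma(\mathcal J_j)=p$. Then $o_j\le j$, and the left side of (6.4) is at most $n+3\le2n$.

*Case 4: format $3\times3\times3$ with $\eta=5$.* We use (6.3) directly. If $Y_1=0$, its last two terms sum to $\Phi(5-|D_\sigma|)$. Otherwise, Lemma 5.4 gives $Y_1=1$ and $|D_\sigma|\le1$, and they sum to at most $\Phi(4-|D_\sigma|)+3=9-2|D_\sigma|$. Both values are at most $(5-|D_\sigma|)_++(4-|D_\sigma|)_+$. ∎

### 6.2 Certificates

The bound in Lemma 6.2 depends on the points only through $\beta$ and $\gamma$. We eliminate these with an explicit array. Let
$$\eta^{(2)}:=\eta-(n_2-n)(n_3-1),\qquad\eta^{(3)}:=\eta-(n_3-n)(n_2-1).$$

**Lemma 6.3 (Certificate).** *For admissible $H$, there is an array $\pi\in[0,1]^{n_1\times n_2\times n_3}$ with total sum $\Phi(\eta)+\chi(H)$ whose slice sums in the three modes satisfy*
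$$\pi^1_v\ge\delta_v,\qquad\pi^2_i\ge\eta^{(2)}+2-2i,\qquad\pi^3_l\ge\eta^{(3)}+2-2l.$$

*Proof.* Note that $\eta^{(2)},\eta^{(3)}\le\eta$. For $\eta\le0$, take $\pi=0$.

For $\eta=2k-1\ge1$, take the indicator of $v+i+l\in\{k+1,k+2\}$. Its slice sums are $(\eta+2-2v)_+$ in every mode. In the case $3\times3\times3$ with $\eta=5$, additionally move the cell $(3,1,1)$ to $(1,1,1)$ and the cell $(1,2,2)$ to $(2,2,2)$.

For $\eta=2k\ge6$, add the cells $(v,v,v)$, $v\le k$, to the array for $2k-1$. If $3v_0\in\{k+1,k+2\}$ for some $v_0$, then $2\le v_0<k$. In that case, use $(v_0,v_0,k)$ and $(k,k,v_0)$ in place of $(v_0,v_0,v_0)$ and $(k,k,k)$.

For $\eta\in\{2,4\}$ in a noncubical format, we have $n_3\ge\eta$ and $\eta^{(3)}\le\eta/2$. Take the cells $(v,v,l)$ with $l\le\delta_v$.

For $\eta=2$ in a cubical format, put $1$ on $(1,1,1)$ and $\frac12$ on each permutation of $(1,1,2)$. For $\eta=4$, put $1$ on $(1,1,1)$ and on each permutation of $(1,1,2)$, put $\frac12$ on each permutation of $(1,2,2)$, and put $\frac14$ on each permutation of $(1,1,3)$. The totals are $5/2$ and $25/4$. ∎

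*Proof of Theorem 6.1.* Let $H$ be admissible. Since $\pi\le1$ and $\pi^1_v\ge\delta_v$, we have $(\delta_v-|D_\sigma|)_+\le\sum_{(i,l)\notin D_\sigma}\pi_{vil}$. The cell $(i,l)$ lies in $D_\sigma$ for at most $\beta_i+\gamma_l$ layers. Lemmas 6.2 and 6.3 therefore give
$$\begin{aligned}nPm-\kappa_H&\le m\sum_{v,i,l}\pi_{vil}+\sum_{v,i,l}(1-\pi_{vil})(\beta_i+\gamma_l)-\Theta\\&=m(\Phi(\eta)+\chi(H))+\sum_i\beta_i(\eta^{(2)}+2-2i-\pi^2_i)+\sum_l\gamma_l(\eta^{(3)}+2-2l-\pi^3_l)\\&\le m(\Phi(\eta)+\chi(H)).\end{aligned}$$
This is the claim. The smallest admissible $H$ satisfies $\Lambda(H)=nH$. By Lemma 5.1, $\kappa_H\ge nHm$ for all smaller $H$ as well. ∎

*Proof of Theorem 3.1.* Combine Theorems 2.3 and 6.1 with Proposition 4.2. ∎

## 7 Nonzero Signals

*Proof of Theorem 3.2.* Replacing $F_H$ by $F_H-T^*$ in (4.1) inserts a factor of modulus one into the expectation over $T$. Since $\phi>0$, this cannot increase $Z(\epsilon)$. Thus $\lambda_H(T^*)\ge\lambda_H(0)$.

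If $H\ge n_1n_2$, choose the $\mathbf a_h\otimes\mathbf b_h$ to span $\mathbb R^{n_1\times n_2}$. Then $F_H$ is linear and surjective in the $\mathbf c_h$. Every fiber thus contains a point at which $F_H$ is a submersion, and $2\lambda_H(T^*)\le nP$. Finally, $\Lambda(H)=nP$ if and only if $\eta\le0$. ∎

For Theorem 3.3, we use the following consequence of (5.1) and Theorem 6.1. In any format, a list $\mathbf x$ of $H\le P-n$ points satisfies
$$\operatorname{cd}(\mathbf x)\ge n\big(Hm-|\mathcal V(\mathbf x)|\big).\tag{7.1}$$
We also use that coordinate points are free. Let $g$ be a pair of invertible matrices over $R$ that is generic over $\mathbb Q(\mathbf x)$, and let $\mathbf x^*=((\mathbf e_j,\mathbf e'_j))_{j\le k}$. Since $g\mathbf x^*$ is a sublist of $g$,
$$\operatorname{cd}(g\mathbf x^*,g\mathbf x)\le\operatorname{cd}(g,g\mathbf x)=\operatorname{cd}(\mathbf x).\tag{7.2}$$

Call a point *primitive* if both of its vectors are nonzero modulo $t$. Fix a span $\mathcal V$, and let $x$ be a primitive point with $\mathbf b\otimes\mathbf c\in\mathcal V$. Let $J(x)$ be the dimension of the module of differentials at $x$ of the forms that annihilate $\mathcal V$. These differentials vanish on $(\mathbf b,0)$ and $(0,\mathbf c)$, so
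$$e(x):=(n_2+n_3-2)m-J(x)\ge0.$$

**Lemma 7.1 (Marked point).** *Assume condition 1 or 2 of Theorem 3.3. Let $\mathbf x$ be a list of $H$ points with span $\mathcal V$, let $x_1$ be primitive, and put $\ell:=Hm-|\mathcal V|$. Then $\operatorname{cd}(\mathbf x)\ge n\ell+H_0\,e(x_1)$.*

*Proof.* Condition on $x_1$ and choose coordinates with $x_1=(\mathbf e_1,\mathbf e'_1)$. Delete the first coordinate of both vectors in $x_2,\dots,x_H$, and let $\mathcal V'$ be the resulting span. Its annihilator consists of the forms that annihilate $\mathcal V$ and have zero differential at $x_1$. Comparing dimensions gives
$$(H-1)m-|\mathcal V'|=\ell+e(x_1).$$
Under condition 2, apply (7.1) in format $(n,n_2-1,n_3-1)$. This gives $\operatorname{cd}(\mathbf x)\ge n(\ell+e(x_1))$, which suffices because $H_0\le n$.

Under condition 1, let $z_i$ list the $i$-th coordinates of all $\mathbf b_h$ and $\mathbf c_h$ with $h\ge2$. Deleting coordinates does not increase the dimension of a span. Thus (7.1), in the cubical format of side $n_2-1$, gives
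$$\operatorname{cd}(z_2,\dots,z_{n_2})\ge(n_2-1)(\ell+e(x_1)).$$
Expand the left side by the chain rule. Let $S$ index its $H_0$ largest terms, and let $S^c:=\{1,\dots,n_2\}\setminus S$. Further conditioning does not decrease these terms, so
$$\operatorname{cd}(z_S\mid z_{S^c})\ge H_0(\ell+e(x_1)).$$
By (7.2) and (7.1) in the cubical format of side $n_2-H_0$, we also have $\operatorname{cd}(z_{S^c})\ge(n_2-H_0)\ell$. Adding the two inequalities proves the lemma. ∎

*Proof of Theorem 3.3.* Any two signals with $H_0$ independent components differ by invertible linear maps on the modes. They therefore have the same learning coefficient.

*The two inequalities.* Let $s<\Lambda(H+H_0)$. By Theorem 3.1 and Fubini's theorem, $\|F_H-T^*\|^{-s}$ is locally integrable for almost every choice of $H_0$ true components. This gives the first inequality.

For the second, we separate true and superfluous components as in Yoshida and Watanabe (2023). Each true component is matched within $\epsilon$ on a set of volume $\Omega(\epsilon^{n_1+n_2+n_3-2})$, and Theorem 3.1 applies to the remaining $H-H_0$ components.

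*Small ranks.* Assume condition 1 or 2, and take coordinate vectors as the true factors. Let $\kappa$ be the codimension of $\{F_H=T^*\}$ over $R$, and choose a solution $\theta$ with $\operatorname{cd}(\theta)=\kappa$. Apply a generic pair $g$ as in (7.2). We obtain true points $\mathbf x^*$ and model points $\mathbf x$, with $\mathcal V:=\mathcal V(\mathbf x)$, such that
$$\kappa\ge\operatorname{cd}(\mathbf x^*,\mathbf x)+n|\mathcal V|,\qquad\mathbf b^*_j\otimes\mathbf c^*_j=\sum_ha_{hj}\,\mathbf b_h\otimes\mathbf c_h\quad(j\le H_0).$$
Modulo $t$, the left sides are linearly independent, and only primitive points contribute on the right. Hence there is a sublist $\mathbf y$ of $H_0$ primitive points whose coefficient matrix $(a_{hj})$ is invertible. Let $\mathbf z$ be the rest of $\mathbf x$. Both $(\mathbf y,\mathbf z)$ and $(\mathbf x^*,\mathbf z)$ have span $\mathcal V$.

Apply Lemma 7.1 to each of these two lists, marking the point of $\mathbf y$, respectively $\mathbf x^*$, with the largest $e$. Apply the Jacobian bound to the $H_0$ points outside the list. This gives
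$$\operatorname{cd}(\mathbf x^*,\mathbf x)\ge n\ell+\sum_j\big(e(y_j)+J(x^*_j)\big),\qquad\operatorname{cd}(\mathbf x^*,\mathbf x)\ge n\ell+\sum_j\big(e(x^*_j)+J(y_j)\big).$$
Averaging yields $\kappa/m\ge nH+H_0(n_2+n_3-2)$. Since $\Lambda(H-H_0)=n(H-H_0)$ in this range, Theorem 2.3 shows that the second inequality is an equality.

*Large ranks.* Let $H\ge P-n+H_0$ and $\chi(H+H_0)=0$. The minimum defining $\Lambda(H+H_0)$ is attained at $u=\lceil(\eta-H_0)/2\rceil_+\le n-H_0$. We have $H\ge(n-u)n_2$. For $u\ge1$, this follows from $H\ge P-n$. For $u=0$, it follows from $H\ge\max\{P-n+H_0,\,P+n-1-H_0\}\ge P$.

Require the $\mathbf a_h$ to span an $(n-u)$-dimensional space $U$ that contains the $\mathbf a^*_j$. This condition has codimension $u(H+H_0-n+u)$. On the nonempty open set where the $\mathbf a_h\otimes\mathbf b_h$ span $U\otimes\mathbb R^{n_2}$, the equation $F_H=T^*$ imposes $(n-u)P$ independent linear conditions on the $\mathbf c_h$. The real fiber thus contains a manifold of codimension $\Lambda(H+H_0)$. Since $F_H$ is locally Lipschitz, $2\lambda_H(T^*)\le\Lambda(H+H_0)$. ∎

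## 8 Discussion

At the zero signal, each component adds $n_1/2$ to the learning coefficient until $H$ comes within $n_1$ of $n_2n_3$. Only the shortest mode determines this price, although a component has $n_1+n_2+n_3-2$ free parameters. Under condition 1 or 2 of Theorem 3.3, each true component is charged for all of its parameters, while each superfluous one still costs $n_1/2$.

Several questions remain open. For nonzero signals, we have not determined the coefficient at the intermediate ranks left by Theorem 3.3, nor for linearly dependent factors when $H<n_2n_3+n_1-1$. We have not computed the multiplicity, which governs the $\log\log N$ term of the free energy, and we have not treated tensors of order four or higher.
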